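## ON THE RESAMPLE SIZE FOR BOOTSTRAPPING INTRINSIC VOLUMES OF RANDOM POLYTOPES

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $K_n$ be the convex hull of $n$ uniform points in a convex body $K\subset\mathbb R^d$ ($d\ge2$) with $C^\infty$ boundary and positive curvature. Qi and Zarepour proposed to bootstrap $K_n$ by drawing $m$ uniform points from $K_n$ itself. They proved consistency for the missed volume, and for the perimeter in the plane, when $m=o(n^{2/(d+1)})$. We ask how large $m$ can be, assuming $m\to\infty$ and $m\le n$. For the volume and $d\le8$, the scheme is consistent if and only if $m=o(n^{8/(d+7)})$. For $d\ge9$, the condition $m=o(n^{4/(d-1)})$ is sufficient, and it is necessary unless an explicit affine invariant of $K$ vanishes or $m/\sqrt n$ accumulates at one particular constant. For the other intrinsic volumes, among sequences $m=o(n)$, the exact condition is $m=o(n^{4/(d+3)})$. These results follow from asymptotic expansions of the bootstrap bias. For $d\ge10$, we also find a range of resample sizes in which the scheme is consistent for the probability content exactly when $K$ is an ellipsoid.

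*Keywords:* Convex hull; random polytope; bootstrap; intrinsic volume; affine surface area

2020 Mathematics Subject Classification: Primary 62G09; Secondary 60D05; 52A22

### 1. Introduction

Let $S_n=\{X_i\}_{i=1}^n$ be independent uniform points in an unknown convex body $K$, and let $K_n$ be their convex hull. The semi-parametric bootstrap of Qi and Zarepour (2019) draws $m$ independent uniform points from $K_n$ and forms their convex hull $K^*_{n,m}$. The pair $(K_n,K^*_{n,m})$ is then used in place of $(K,K_m)$. A smooth body has been replaced by a polytope, and a large resample will detect this. We ask at which resample size the detection occurs.

For smooth $K$ with positive curvature, the answer depends on the functional and on the dimension. The scheme is consistent if and only if $m=o(n^\gamma)$, with $\gamma$ as follows. The constants $B$ and $c_K$ are defined in (2.4) and Theorem 5.3.

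| Functional | Previous sufficient exponent | Exact exponent $\gamma$ | Restrictions |
|---|---|---|---|
| Volume, $2\le d\le8$ | $2/(d+1)$ | $8/(d+7)$ | $m\le n$ |
| Volume, $d\ge9$ | $2/(d+1)$ | $4/(d-1)$ | $m\le n$, $B\ne0$; if $B>0$, $m/\sqrt n$ stays away from $c_K$ |
| Intrinsic volumes of order $1\le j<d$ | $2/3$ (for $d=2$) | $4/(d+3)$ | $m=o(n)$ |

In the plane, the thresholds are therefore $n^{8/9}$ for the area and $n^{4/5}$ for the perimeter. The usual condition $m=o(n)$ suffices for neither.

The volume is exceptional because of a cancellation. Passing from $K$ to $K_n$ shrinks both the underlying set and the hull of the resample. For the volume, these two losses agree to first order, and two smaller terms remain. One comes from the variance of the gap between $\partial K$ and $\partial K_n$. The other comes from the mean gap, which moves $K$ along the affine normal flow. The first decides the threshold below dimension nine, and the second above it.

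Throughout, $K\subset\mathbb R^d$ has $C^\infty$ boundary and positive Gaussian curvature $\kappa$. We write $|\cdot|$ for volume and $[\,\cdot\,]$ for convex hull, and we normalize $|K|=1$. We always assume $m=m(n)\to\infty$ and $m\le n$. Put
$$D_n=K\setminus K_n,\qquad \alpha=\frac2{d+1},\qquad \ell=\frac{d+1}2,\qquad k=\kappa^{1/(d+1)}.$$
The intrinsic volumes $V_j$, $1\le j\le d$, are normalized as in Appendix A. Thus $V_d$ is the volume, and $V_1$ is the perimeter when $d=2$. The letters $c$ and $C$ denote positive constants which do not depend on $m$ or $n$.

### 2. Preliminaries

We first collect the known results that we use. Let $\rho_j$ be the normalized elementary symmetric function of order $d-j$ of the principal curvatures, and let $\Omega_j=\int_{\partial K}k\rho_j\,dz$. Then $\Omega=\Omega_d$ is the affine surface area. Bárány (1992) and Reitzner (2004) proved, for bodies of any volume, that
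$$V_j(K)-\mathrm EV_j(K_n)\sim\mu_j\Omega_j\,(|K|/n)^{\alpha},\tag{2.1}$$
where $\mu_j>0$ depends only on $d$ and $j$. With $\sigma_n^2=\operatorname{var}V_j(K_n)$, we also have
$$\sigma_n\asymp n^{-(1+\alpha)/2},\qquad \frac{V_j(K_n)-\mathrm EV_j(K_n)}{\sigma_n}\xrightarrow{D}\mathcal N(0,1).\tag{2.2}$$
The variance bounds are due to Bárány et al. (2010). For the limit theorem see Thäle et al. (2018) and Lachièze-Rey et al. (2019). The volume was treated earlier by Reitzner (2005) and Vu (2006).

The local limit of $K_n$ was studied by Calka et al. (2013) and Calka and Yukich (2014). Let
$$\mathcal P=\{(v,t)\in\mathbb R^{d-1}\times\mathbb R:t\ge|v|^2/2\},\qquad\omega=|\mathcal P\cap\{t\le1\}|.$$
The convex hull of a unit-rate Poisson process in $\mathcal P$ is the epigraph of a convex, locally piecewise affine function $\Xi$. Put $\xi=\Xi(0)$ and $\mu=\mathrm E\xi$. Lemma B.3 shows that $\xi$ has all moments and that $\mu=\mu_d$. Since $\mathrm P(\xi\ge t)\ge e^{-\omega t^\ell}$ for all $t>0$, we have $\operatorname{var}\xi>0$.

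Identify functions on $\partial K$ with functions on the sphere through the Gauss map. For smooth $f$ and small $t$, let $K^t$ have support function $h_K+tf$, and put $\Omega'[f]=\frac{d}{dt}\Omega(K^t)|_{t=0}$. Then
$$I:=(1-\alpha)\Omega^2-\Omega'[k]\ge0,\quad\text{with equality if and only if $K$ is an ellipsoid.}\tag{2.3}$$
This is the monotonicity of the affine isoperimetric ratio under the affine normal flow (Andrews (1996)); the derivation is recalled in Appendix A. Our constants are
$$\beta=\frac{\omega^\alpha\,\Gamma(d+1-\alpha)}{\alpha\,d!},\qquad A=\frac12\beta\,\Omega\operatorname{var}\xi>0,\qquad B=\mu^2(I-\Omega^2).\tag{2.4}$$

Qi and Zarepour (2019, Examples 6.1 and 6.2) obtained consistency for $m=o(n^\alpha)$, assuming only a $C^2$ boundary with positive curvature. They compare the resample with $m$ fresh points from $K$ and show that, with high probability, all the fresh points lie in $K_n$. We start from the same comparison, but in our range many fresh points lie outside $K_n$. To our knowledge, neither the thresholds nor the bias have been determined before. The case $m=n$ is closely related to the second layer of convex hull peeling, whose limit theory in the ball is due to Calka and Quilan (2023). Affine curvature motion also governs the limit shape of that process (Calder and Smart (2020)).

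In Section 3 we show that, for $m=o(n)$, the only obstacle to consistency is a shift. Section 4 computes the shift for $j<d$, and Section 5 treats the volume. Section 6 contains two examples. The lemmas are proved in Appendix B and do not depend on Sections 3–6.

### 3. Reduction of the bootstrap error to a shift

#### 3.1. Notation

Fix $j$. For a finite set $\eta$, write $V_j(\eta)=V_j([\eta])$ and $\nabla_xV_j(\eta)=V_j(\eta\cup\{x\})-V_j(\eta)$. For $x\in K$, let $s_x$ be its distance from $\partial K$ and $z_x$ a nearest boundary point. The outer unit normal at $z\in\partial K$ is $u_z$.

Take a unit-rate Poisson process on $K\times(0,\infty)$, independent of $S_n$, and regard the last coordinate as an arrival time. Let $\Pi_r$ be the set of points that arrive by time $r$. Let $K'_m$ be the hull of the first $m$ arrivals, and realize $K^*_{n,m}$ as the hull of the first $m$ arrivals that fall in $K_n$. Put
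$$T_m=V_j(K)-V_j(K'_m),\qquad T^*_{n,m}=V_j(K_n)-V_j(K^*_{n,m}),\qquad\lambda=\frac m{\mathrm E|K_n|}.$$
For a convex body $L$, let $\Pi^L_r$ be a Poisson process of intensity $r$ on $L$, and put $e_r(L)=V_j(L)-\mathrm EV_j(\Pi_r^L)$. Finally, define
$$\Psi(x)=\lambda\,\mathrm E\nabla_xV_j(\Pi_\lambda),\qquad\Lambda(x,y)=\lambda\,\mathrm E\nabla_x\nabla_yV_j(\Pi_\lambda).$$

Lemma B.2 provides a random cap $C_x$, of height $H_x$, which determines all the differences $\nabla_xV_j$ used below and bounds them by $CH_x^\ell$. For each fixed $p\ge1$, Lemmas B.1 and B.2 give
$$\|H_x^\ell\|_p\le\frac Cm e^{-cms_x^\ell},\qquad\int_Ke^{-cms_x^\ell}dx\le Cm^{-\alpha},\qquad\int_K\mathrm P(x\notin K_n)^{1/p}dx\le Cn^{-\alpha}.\tag{3.1}$$

#### 3.2. The problem

Let $\Phi$ be the standard normal distribution function. We call the scheme *consistent* if, for every $y\in\mathbb R$,
$$\mathrm P\Big(\frac{T^*_{n,m}-\mathrm ET_m}{\sigma_m}\le y\;\Big|\;S_n\Big)\xrightarrow{P}\Phi(y).\tag{3.2}$$
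This is the type II convergence of Qi and Zarepour (2019).

Suppose that $(T^*_{n,m}-T_m)/\sigma_m\xrightarrow{P}\theta$ along a subsequence, for a constant $\theta\in[-\infty,\infty]$. Since $T_m$ is independent of $S_n$, (2.2) shows that the left-hand side of (3.2) tends to $\Phi(y-\theta)$ in probability. Consistency along that subsequence is therefore equivalent to $\theta=0$.

**Theorem 3.1.** *If $m=o(n)$ and $1\le j\le d$, then*
$$T^*_{n,m}-T_m=e_\lambda(K_n)-e_m(K)+o_P(\sigma_m).$$

*Proof.* The proof has three steps.

*Step 1: Poissonization.* Put $a=m^{1/2+\alpha/4}$. Given $S_n$, the number of points of $\Pi_{\lambda\pm a}\cap K_n$ is Poisson, and by (2.2) its mean is $m\pm a(1+o_P(1))$. With probability tending to one, the resample therefore lies between these two sets. By (A.3) and (3.1),
$$\mathrm E\big[V_j(\Pi_{\lambda+a}\cap K_n)-V_j(\Pi_{\lambda-a}\cap K_n)\big]\le Cam^{-1-\alpha}=o(\sigma_m).$$
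Thus $V_j(K^*_{n,m})=V_j(\Pi_\lambda\cap K_n)+o_P(\sigma_m)$. In the same way, $V_j(K'_m)=V_j(\Pi_m)+o_P(\sigma_m)$.

*Step 2: Local agreement.* Let $\mathcal A_x$ be the event that $\Pi_\lambda$ and $\Pi_m\cap K_n$ differ on $C_x$. By Lemma B.1, the expected volume of $D_n$ within a fixed cap of height $h$ is at most $Ch^{\ell-1}n^{-\alpha}$. Splitting according to whether $H_x>Rm^{-\alpha}$, we obtain
$$\mathrm P(\mathcal A_x)\le Ce^{-cR^\ell}+CR^\ell\frac{\lambda-m}m+CR^{\ell-1}\Big(\frac mn\Big)^\alpha.$$
Letting $n\to\infty$ and then $R\to\infty$ gives
$$\sup_{x\in K}\mathrm P(\mathcal A_x)\to0.\tag{3.3}$$

*Step 3: The conditional variance.* Let $Z=V_j(\Pi_\lambda\cap K_n)-V_j(\Pi_m)$. Adding a point $x$ with arrival time $r\le\lambda$ changes $Z$ by at most $CH_x^\ell$. It leaves $Z$ unchanged if $r\le m$, $x\in K_n$, and $\mathcal A_x$ fails. By the Poincaré inequality (A.2),
$$\mathrm E\operatorname{var}(Z\mid S_n)\le C\int_K\mathrm E\Big[H_x^{2\ell}\big(\lambda-m+m\mathbf 1_{\mathcal A_x}+m\mathbf 1\{x\notin K_n\}\big)\Big]dx.$$
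By the Cauchy–Schwarz inequality, (3.1), and (3.3), this is $o(m^{-1-\alpha})$. Hence $Z=\mathrm E(Z\mid S_n)+o_P(\sigma_m)$, which together with Step 1 proves the theorem. □

So the bootstrap distribution has the correct shape and spread for every $m=o(n)$. To find its location, obtain $\eta_t$ from $\Pi_\lambda$ by deleting each point in $D_n$ independently with probability $t$. Put $F(t)=\mathrm E(V_j(\eta_t)\mid S_n)$. Then
$$e_\lambda(K_n)-e_\lambda(K)=F(0)-F(1)-\big(V_j(K)-V_j(K_n)\big),\tag{3.4}$$
and (A.3) gives
$$\begin{aligned}F'(t)&=-\lambda\int_{D_n}\mathrm E\big(\nabla_xV_j(\eta_t)\mid S_n\big)\,dx,\\ F''(t)&=\lambda^2\int_{D_n}\int_{D_n}\mathrm E\big(\nabla_x\nabla_yV_j(\eta_t)\mid S_n\big)\,dx\,dy.\end{aligned}\tag{3.5}$$
Outside $\mathcal A_x$, all the sets $\eta_t$ agree on $C_x$.

### 4. The intrinsic volumes of order less than $d$

In this section and the next, $g(z)$ is the gap between $z\in\partial K$ and $K_n$ along the normal, and $\hat g(z)=n^\alpha g(z)/k(z)$; see Lemma B.3.

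**Theorem 4.1.** *Let $1\le j<d$ and $m=o(n)$. Then $\mu_j<\mu$ and*
$$T^*_{n,m}-T_m=\big((\mu-\mu_j)\Omega_j+o_P(1)\big)n^{-\alpha}+o_P(\sigma_m).$$
*The scheme is consistent if and only if $m=o(n^{4/(d+3)})$.*

*Proof.* *Step 1: The expansion.* Hölder's inequality, (3.1), and (3.3) give, uniformly in $t$,
$$\mathrm E|F'(t)-F'(0)|\le C\lambda\int_K\mathrm P(x\notin K_n)^{1/2}\,\mathrm P(\mathcal A_x)^{1/4}\,\|H_x^\ell\|_4\,dx=o(n^{-\alpha}).$$
Moreover, $-F'(0)=\int_{D_n}\Psi\,dx$. By (B.1) and Lemmas B.3 and B.4(i),
$$F(0)-F(1)=\int_{\partial K}\rho_jg\,dz+o_P(n^{-\alpha})=(\mu\Omega_j+o_P(1))n^{-\alpha}.$$
By (2.1) and (2.2), $V_j(K)-V_j(K_n)=(\mu_j\Omega_j+o_P(1))n^{-\alpha}$. Finally, (A.3) and (3.1) give
$$|e_\lambda(K)-e_m(K)|\le C(\lambda-m)m^{-1-\alpha}=o(n^{-\alpha}).$$
The expansion follows from (3.4) and Theorem 3.1.

*Step 2: The sign.* To compare the constants, we may take $K$ to be a centred ball, of radius $r$. Then $\Omega_j=kjV_j(K)/r$. Fix a $j$-dimensional subspace $U$ and a point $z\in\partial K\cap U$. Define $g_U(z)\le g(z)$ in the same way as $g(z)$, but for the projection of $K_n$ onto $U$. Kubota's formula and rotation invariance give
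$$\frac{V_j(K)-\mathrm EV_j(K_n)}{V_j(K)}\le\frac jr\,\mathrm Eg_U(z)+O(e^{-cn}).$$
Hence $\mu_j\le\limsup n^\alpha\,\mathrm Eg_U(z)/k$.

In the coordinates used in the proof of Lemma B.3, $n^\alpha g_U(z)/k$ is at most the least height of $K_n$ over $v\in U^\perp$. Keep only the sample points with $t\le R$, let $n\to\infty$, and then let $R\to\infty$. Since $g_U\le g$ gives uniform integrability, we obtain
$$\mu_j\le\mathrm E\inf_{v\in U^\perp}\Xi(v).$$
Almost surely, $\Xi$ is affine near $0$ and no $d$ Poisson points span a hyperplane parallel to $U^\perp$. The infimum is therefore strictly less than $\xi$, and $\mu_j<\mu$.

The last assertion follows from Section 3.2, because $n^{-\alpha}/\sigma_m\asymp(m^{d+3}/n^4)^{\alpha/4}$. □

### 5. The volume

In this section $j=d$, and we write $\varepsilon_n=m^\alpha n^{-2\alpha}$.

#### 5.1. Resamples of size $o(n)$

**Theorem 5.1.** *If $m=o(n)$, then*
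$$T^*_{n,m}-T_m=-(A+o_P(1))\,m^\alpha n^{-2\alpha}+(B+o_P(1))\,(mn)^{-\alpha}+o_P(\sigma_m).$$

*Proof.* We proceed in four steps.

*Step 1: A second-order expansion.* Taylor's formula turns (3.4) into
$$e_\lambda(K_n)-e_\lambda(K)=\int_{D_n}(\Psi(x)-1)\,dx-\int_0^1(1-t)F''(t)\,dt.\tag{5.1}$$
The second difference in (3.5) is bounded in absolute value by $CH_x^\ell\mathbf 1\{y\in C_x\}$, and $y\in C_x$ forces $H_x\ge c|x-y|^2$. Hölder's inequality, Lemma B.2, and (3.3) give, uniformly in $t$,
$$\mathrm E|F''(t)-F''(0)|\le o(m)\int_K\int_K\big(\mathrm P(x\notin K_n)\mathrm P(y\notin K_n)\big)^{1/4}e^{-cm|x-y|^{d+1}}dx\,dy.$$
In normal coordinates, each of the two depths contributes $O(n^{-\alpha})$, while
$$\int_{\partial K}e^{-cm|z-z'|^{d+1}}dz'\le Cm^{\alpha-1}.\tag{5.2}$$
The bound is thus $o(\varepsilon_n)$, and the last integral in (5.1) equals $\frac12F''(0)+o_P(\varepsilon_n)$.

*Step 2: The quadratic term.* We have $F''(0)=\lambda\int_{D_n}\int_{D_n}\Lambda(x,y)\,dx\,dy$. Near the boundary, the geometric mean of the two bounds in (B.2) gives
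$$|\Lambda(x,y)-\Lambda(z_x,z_y)|\le C\big(m^\alpha(s_x+s_y)\big)^{1/2}e^{-cm|z_x-z_y|^{d+1}}.$$
We integrate over the depths, using the moment bounds for $\hat g$ and (5.2). The expected error, including that from the Jacobians, is $O((m/n)^{\alpha/2}\varepsilon_n)$. Hence
$$F''(0)=\lambda^\alpha n^{-2\alpha}\int_{\partial K}k(z)\hat g(z)\Big(\int_{\partial K}w_z(z')\hat g(z')\,dz'\Big)dz+o_P(\varepsilon_n),$$
where $w_z(z')=\lambda^{1-\alpha}k(z')\Lambda(z,z')$.

The total mass of $w_z$ is determined by translation invariance. Moving the added point from $z$ to $z-su_z$ has the same effect as moving $K$ to $K+su_z$. Therefore (A.4) gives the exact identity
$$\partial_s\Psi(z-su_z)\big|_{s=0}=\lambda\int_{\partial K}\langle u_z,u_{z'}\rangle\Lambda(z,z')\,dz'.$$
Since $k(z')-k(z)\langle u_z,u_{z'}\rangle=O(|z-z'|)$, Lemma B.4(iii) and (B.2) show that $\int w_z\to-\beta$ uniformly in $z$.

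We also have $\int|w_z|\le C$ and $\sup|w_z|\le Cm^{1-\alpha}=o(n^{1-\alpha})$. By Lemma B.3, $\int w_z\hat g\to-\beta\mu$ in $L^2$, uniformly in $z$. The Cauchy–Schwarz inequality and a second application of Lemma B.3 yield
$$F''(0)=-(\beta\mu^2\Omega+o_P(1))\,\varepsilon_n.$$

*Step 3: The linear term.* By Lemma B.4(iii), with (B.1) for domination, and Lemma B.3,
$$\int_{D_n}\big(\Psi(x)-\Psi(z_x)\big)dx=-\frac{\beta\lambda^\alpha}2\int_{\partial K}\frac{g^2}k\,dz+o_P(\varepsilon_n)=-\Big(\frac\beta2\,\Omega\,\mathrm E\xi^2+o_P(1)\Big)\varepsilon_n.$$
In (5.1), the terms in $\mathrm E\xi^2$ and $\mu^2$ combine into $\operatorname{var}\xi$. Thus
$$e_\lambda(K_n)-e_\lambda(K)=\int_{D_n}(\Psi(z_x)-1)\,dx-(A+o_P(1))\,\varepsilon_n.\tag{5.3}$$

*Step 4: The terms of order $(mn)^{-\alpha}$.* By Lemmas B.3 and B.4(ii), the integral in (5.3) equals
$$-(\mu^2\Omega'[k]+o_P(1))(mn)^{-\alpha}.$$
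It remains to change the intensity from $\lambda$ to $m$. Write $e_r=e_r(K)$ and $\dot e_r=de_r/dr$. Differentiating the scaling relation $e_\lambda(aK)=a^de_{\lambda a^d}(K)$ at $a=1$ and using (B.4), we get
$$\int_{\partial K}h_K\,(1-\Psi)\,dz=d\,(e_\lambda+\lambda\dot e_\lambda).\tag{5.4}$$
This holds for every intensity. Since $\Omega'[h_K]=d(1-\alpha)\Omega$, Lemma B.4(ii) and (2.1) give $r\dot e_r\sim-\alpha\mu\Omega r^{-\alpha}$. As $\lambda-m\sim m\mu\Omega n^{-\alpha}$, it follows that
$$e_\lambda-e_m\sim-\alpha\mu^2\Omega^2(mn)^{-\alpha}.$$
Finally, $-\mu^2(\Omega'[k]+\alpha\Omega^2)=B$, and Theorem 3.1 completes the proof. □

#### 5.2. Resamples of size proportional to $n$

Here we replace the expansion by a concavity argument. The idea of moving points along parallel lines comes from Rogers and Shephard (1958); compare Groemer (1974) for random polytopes.

**Theorem 5.2.** *If $m/n\to\tau\in(0,1]$, then $\limsup\mathrm ET^*_{n,m}/\mathrm ET_m<1$, and the scheme is not consistent.*

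*Proof.* *Step 1: Passage to the paraboloid.* Put $r=m-m^{3/4}$. Except with probability $O(e^{-c\sqrt m})$, the set $\Pi_r$ has at most $m$ points, and then $K^*_{n,m}\supset[\Pi_r\cap K_n]$. Hence
$$\mathrm ET^*_{n,m}\le\int_K\mathrm P\big(x\notin[\Pi_r\cap K_n]\big)\,dx-\mathrm E|D_n|+o(m^{-\alpha}).$$
Use the coordinates at $(z,k(z)m^{-\alpha})$ from Appendix A. On $\{t\le R\}$, the pair $(\Pi_r,S_n)$ converges in total variation to independent Poisson processes $(\mathcal X,\mathcal Y)$ in $\mathcal P$, of rates $1$ and $1/\tau$. Discarding the points with $t>R$ only shrinks the hulls. Letting $R\to\infty$, we find, for the point $x$ with coordinates $(0,t)$,
$$\limsup\mathrm P\big(x\notin[\Pi_r\cap K_n]\big)\le\mathrm P\big((0,t)\notin[\mathcal X\cap[\mathcal Y]]\big).$$
The last hull meets the $t$-axis in a half-line, whose endpoint we call $\xi^*$. Lemma B.1 supplies the dominating function $Ce^{-ct^\ell}$, so
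$$\limsup m^\alpha\,\mathrm ET^*_{n,m}\le\Omega\,(\mathrm E\xi^*-\tau^\alpha\mu).\tag{5.5}$$

*Step 2: Concavity.* Write the lower boundary of $[\mathcal Y]$ as $\Xi_\tau(v)=|v|^2/2+G(v)$. The maps $(v,t)\mapsto(v+a,\,t+\langle a,v\rangle+|a|^2/2)$ preserve $\mathcal P$ and volume. Together with scaling, this gives $\mathrm EG(v)=\tau^\alpha\mu$ for every $v$.

Let $\{(v_i,s_i)\}$ be a unit-rate Poisson process on $\mathbb R^{d-1}\times(0,\infty)$, independent of $G$. We may realize
$$\xi=\min\sum_i\theta_i\Big(\frac{|v_i|^2}2+s_i\Big),\qquad\xi^*=\inf\sum_i\theta_i\big(\Xi_\tau(v_i)+s_i\big),$$
where $\theta$ ranges over finite convex combinations with $\sum\theta_iv_i=0$. Let $\theta^0$ be the minimizer for $\xi$, which is independent of $G$. Then
$$\xi^*\le\xi+\sum_i\theta^0_iG(v_i),\tag{5.6}$$
and the right-hand side has expectation $\mu+\tau^\alpha\mu$.

*Step 3: Strictness.* With positive probability, $\Xi_\tau$ is affine on $\{|v|\le2\}$. Indeed, this requires only $d$ suitably placed points and an empty region of finite volume.

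Let $a_1,\dots,a_d$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{d-1}$. Independently, and with positive probability, $\{(v_i,s_i)\}$ has one point very close to each $(a_i/4,1/4)$, one very close to each $(a_i,0)$, and no other point with $|v|^2/2+s\le1$. The heights $|v|^2/2+s$ of the two groups are close to $9/32$ and $1/2$, so $\theta^0$ uses the first group.

On these two events, the right-hand side of (5.6) is close to $\Xi_\tau(0)+1/4$. The second group bounds $\xi^*$ by a number close to $\Xi_\tau(0)$. Hence (5.6) is strict with positive probability, and the right-hand side of (5.5) is less than $\mu\Omega$. This proves the first assertion.

Consistency would imply $T^*_{n,m}/\mathrm ET_m\xrightarrow{P}1$, since $\sigma_m=o(\mathrm ET_m)$. By Fatou's lemma, this contradicts the first assertion. □

#### 5.3. The thresholds

**Theorem 5.3.** *Let $m\to\infty$ and $m\le n$.*

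(i) *If $2\le d\le8$, the scheme is consistent for the volume if and only if $m=o(n^{8/(d+7)})$.*

(ii) *If $d\ge9$, it is consistent when $m=o(n^{4/(d-1)})$. This condition is necessary if $B<0$, as is the case for ellipsoids. It is also necessary if $B>0$ and $c_K:=(B/A)^{1/(2\alpha)}$ is not a limit point of $m/\sqrt n$.*

*Proof.* By passing to subsequences and using Theorem 5.2, we may assume $m=o(n)$. By (2.2),
$$\frac{\varepsilon_n}{\sigma_m}\asymp\Big(\frac{m^{d+7}}{n^8}\Big)^{\alpha/4},\qquad\frac{(mn)^{-\alpha}}{\sigma_m}\asymp\Big(\frac{m^{d-1}}{n^4}\Big)^{\alpha/4},\qquad\frac{\varepsilon_n}{(mn)^{-\alpha}}=\Big(\frac{m^2}n\Big)^\alpha.$$
We have $8/(d+7)\le4/(d-1)$ exactly when $d\le9$, with equality at $d=9$. In both cases, therefore, the stated condition makes the first two ratios tend to zero, and Theorem 5.1 gives consistency.

Suppose the condition in (i) fails. Along a subsequence, the first ratio is bounded below, and $m^2/n\to\infty$ because $8/(d+7)>1/2$. The term $-A\varepsilon_n$ then dominates, so consistency fails.

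Suppose the condition in (ii) fails. Along a subsequence, the second ratio is bounded below and $m^2/n\to q\in[0,\infty]$. Our assumptions give $B-Aq^\alpha\ne0$, so consistency fails again. □

**Remark 5.1.** For $d\ge9$, we do not claim an exact condition when $B=0$, or when $m\sim c_K\sqrt n$ and the two leading terms cancel. For $j<d$, we have not treated $m\asymp n$.

### 6. Two examples

**Example 6.1.** Let $d=2$. A chord of $\mathcal P$ of horizontal half-width $r$ cuts off the area $2r^3/3$. Applying the Mecke formula to the edge above the origin gives
$$\mathrm E\xi^p=2^{-p}\int_0^\infty r^{2p+5}e^{-2r^3/3}dr\int_{-1}^1(1-v^2)^{p+1}dv.$$
Thus $\mu=(2/3)^{1/3}\Gamma(5/3)$ and $\mathrm E\xi^2=\frac8{105}(3/2)^{10/3}\Gamma(10/3)$, while $\beta=(3/2)^{1/3}\Gamma(7/3)$. Integrating the probability that a cap is empty gives $\mu_1=\Gamma(5/3)\omega^{-2/3}=3\mu/4$.

For $\sqrt n\ll m\ll n$, and up to $o_P(\sigma_m)$, the bootstrap therefore understates the missed area and overstates the perimeter difference by approximately
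$$0.133\,m^{2/3}n^{-4/3}\int_{\partial K}\kappa^{1/3}dz\qquad\text{and}\qquad0.197\,n^{-2/3}\int_{\partial K}\kappa^{4/3}dz,$$
respectively.

**Example 6.2.** Let $j=d$. The bootstrap version of the missed probability content $1-|K_m|/|K|$ is $\widetilde T_{n,m}=T^*_{n,m}/|K_n|$. Define consistency by (3.2), with $\widetilde T_{n,m}$ in place of $T^*_{n,m}$.

**Theorem 6.1.** *Theorems 5.1 and 5.3 hold for $\widetilde T_{n,m}$ with $B$ replaced by $\mu^2I$, which is zero for ellipsoids and positive otherwise. If $K$ is an ellipsoid and $m\le n$, then in every dimension the scheme is consistent for $\widetilde T_{n,m}$ if and only if $m=o(n^{8/(d+7)})$.*

*In particular, let $d\ge10$ and $m=\lfloor n^\gamma\rfloor$ with $4/(d-1)\le\gamma<8/(d+7)$. Then the scheme is consistent for $\widetilde T_{n,m}$ if and only if $K$ is an ellipsoid.*

*Proof.* Since $|K_n|\xrightarrow{P}1$, the last paragraph of the proof of Theorem 5.2 again excludes $m\asymp n$. Let $m=o(n)$ and $\delta=\mathrm E|D_n|$. Then
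$$1/|K_n|=1+\delta+O_P(n^{-2\alpha}+\sigma_n).$$
By (A.2), (3.1), and Step 1 of Theorem 3.1, we have $T_m=e_m+O_P(\sigma_m)$. Together with Theorem 5.1, this gives
$$\widetilde T_{n,m}-T^*_{n,m}=\delta e_m+o_P(\varepsilon_n+\sigma_m).\tag{6.1}$$
Since $\delta e_m\sim\mu^2\Omega^2(mn)^{-\alpha}$ and $B+\mu^2\Omega^2=\mu^2I$, the first assertion follows from (2.3).

For an ellipsoid we must also remove the error $o_P((mn)^{-\alpha})$. By affine invariance, we may take $K$ to be a ball. Then $\Psi$ is constant on $\partial K$, and (5.4) shows that $1-\Psi=e_\lambda+\lambda\dot e_\lambda$ there. Note that $\delta\lambda=\lambda-m$. Theorem 3.1, (5.3), and (6.1) now give
$$\widetilde T_{n,m}-T_m=\big(e_\lambda-e_m-(\lambda-m)\dot e_\lambda\big)-\delta(e_\lambda-e_m)-(A+o_P(1))\varepsilon_n+o_P(\sigma_m).$$
By (A.3) and (B.2), $\ddot e_r=O(m^{-2-\alpha})$ for $m\le r\le\lambda$. The first two terms are therefore $O(\delta^2m^{-\alpha})=o(\varepsilon_n)$. Consistency is thus equivalent to $\varepsilon_n=o(\sigma_m)$, that is, to $m=o(n^{8/(d+7)})$.

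In the last assertion $\gamma<1/2$, so $m/\sqrt n\to0$. The claim follows from the first two assertions. □

### Appendix A. Basic definitions and notation

#### A.1. Area measures and mixed volumes

We refer to Schneider (2014, Chapters 4 and 5). Let $\mathbb B$ be the unit ball and $\Sigma_{d-1}(L,\cdot)$ the surface area measure of a compact convex set $L$. Define the area measures $\Sigma_i$ and the functionals $V_j$ by
$$\Sigma_{d-1}(L+r\mathbb B,\cdot)=\sum_{i=0}^{d-1}\binom{d-1}ir^{d-1-i}\Sigma_i(L,\cdot),\qquad V_j(L)=\frac1j\int h_L\,d\Sigma_{j-1}(L,\cdot).$$
All of them vanish for the empty set, and $V_j$ is a constant multiple of the usual intrinsic volume. The restriction of $\Sigma_i(L,\cdot)$ to a set of normals depends only on the faces with those normals. For smooth bodies, $d\Sigma_{j-1}=\rho_j\,dz$ and $\frac d{dt}V_j(K^t)=\int f\,d\Sigma_{j-1}(K^t,\cdot)$.

By Kubota's formulas, $V_j(L)$ and $\Sigma_{j-1}(L,\cdot)$ are the same constant multiple of the mean volume and the mean surface area measure of the $j$-dimensional projections of $L$. Adding a point to a polytope adds a pyramid over each visible facet. Applying this in each projection gives
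$$\nabla_xV_j(\eta)=\frac1j\int\big(\langle x,u\rangle-h_{[\eta]}(u)\big)_+\,\Sigma_{j-1}([\eta],du).\tag{A.1}$$

Let $V(\cdot,\dots,\cdot)$ be the mixed volume, extended linearly to smooth functions. Then $\Omega=d\,V(k,K,\dots,K)$. Differentiating $\Omega=\int_{\mathbb S^{d-1}}\kappa^{-d/(d+1)}du$ gives $\Omega'[k]=(1-\alpha)d^2V(k,k,K,\dots,K)$. So (2.3) is the Aleksandrov–Fenchel inequality. Equality means that $k$ is proportional to $h_K$ after a translation, which characterizes ellipsoids (Schneider (2014, Sections 7.6 and 10.5)).

#### A.2. Caps

For $z\in\partial K$, put $C(z,h)=\{x\in K:\langle z-x,u_z\rangle\le h\}$. For $h\le\operatorname{diam}K$, this cap has volume of order $h^\ell$ and diameter at most $C\sqrt h$.

Let $Q_z$ be the second fundamental form, and let $(x-z)^\top$ be the tangential part of $x-z$. The *coordinates at $(z,h)$* are
$$v=h^{-1/2}Q_z^{1/2}(x-z)^\top,\qquad t=h^{-1}\langle z-x,u_z\rangle.$$
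They multiply volumes by $(k(z)/h)^\ell$. As $h\to0$, the image of $K$ converges locally to $\mathcal P$, uniformly in $z$.

We fix a sufficiently small $h_0>0$. The normal coordinates $x=z-su_z$, $0\le s\le h_0$, are then bi-Lipschitz, with Jacobian $1+O(s)$.

#### A.3. Poisson processes

Let $Z$ be a bounded functional, and let $\eta_t$ be a Poisson process with finite intensity measure $\zeta+t\zeta'$, where $\zeta'$ may be signed. Then (Last and Penrose (2017, Chapters 18 and 19))
$$\operatorname{var}Z(\eta_0)\le\int\mathrm E(\nabla_xZ(\eta_0))^2\,\zeta(dx),\tag{A.2}$$
$$\frac d{dt}\mathrm EZ(\eta_t)=\int\mathrm E\nabla_xZ(\eta_t)\,\zeta'(dx).\tag{A.3}$$
Suppose also that $Z$ is continuous in the points, and that $L_t$ is a smooth family of bodies with outer normal velocity $f$. Then
$$\frac d{dt}\mathrm EZ(\Pi^{L_t}_\lambda)=\lambda\int_{\partial L_t}f(z)\,\mathrm E\nabla_zZ(\Pi^{L_t}_\lambda)\,dz,\tag{A.4}$$
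because $L_t\triangle L_{t'}$ contains two or more points with probability $O(|t-t'|^2)$.

### Appendix B. Some lemmas

The first three lemmas adapt the usual localization arguments for random polytopes (compare Reitzner (2005) and Calka and Yukich (2014)) to the random container $K_n$. Put $\eta_*=\Pi_{m/2}\cap K_n$.

**Lemma B.1.** (i) *For $z\in\partial K$ and $h\le h_0$, the cap $C(z,h)$ contains a bounded number of test sets with the following properties. Each has volume at least $ch^\ell$ and distance at least $ch$ from $\partial K$. Every closed half-space which meets both $C(z,h/4)$ and $K\setminus C(z,h)$ contains a test set.*

(ii) *Each test set misses $\eta_*$ with probability at most $Ce^{-cmh^\ell}$. For $x\in K$,*
$$\mathrm P(x\notin K_n)\le Ce^{-cns_x^\ell},\qquad\mathrm P(x\notin[\eta_*])\le Ce^{-cms_x^\ell}.$$

*Proof.* (i) Use the coordinates at $(z,h)$. The half-space contains a segment of $K$ joining a point with $t\le1/4$ to a point with $t=1$. By compactness and the strict convexity of $\mathcal P$, the cap contains a ball of a fixed radius $2r$ around the midpoint of this segment. The half-space contains half of the concentric ball of radius $r$, and hence a cube of a fixed fine grid. As test sets, take the grid cubes in the cap at distance at least $r$ from its boundary.

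(ii) Use the coordinates at $(z_x,s_x)$, or the original coordinates if $s_x>h_0$. Then $x$ is the centre of a cube of fixed size at a fixed distance from the boundary. Its $2^d$ orthants have original volume at least $cs_x^\ell$ and depth at least $cs_x$. A set meeting all of them has $x$ in its hull. This proves the bound for $K_n$. The other two bounds follow from $m\le n$ and the inequality
$$\mathrm P(Q\cap\eta_*=\emptyset)\le e^{-m|Q|/2}+\sup_{y\in Q}\mathrm P(y\notin K_n),$$
which holds for every Borel set $Q\subset K$ by independence. □

Call a finite set $\eta$ *admissible* if $\eta_*\subset\eta\subset K$.

**Lemma B.2.** *For each $x\in K$ there is a possibly empty cap $C_x$ at $z_x$, of height $H_x$ and determined by $\eta_*$, such that*

(i) *$\mathrm P(H_x>h)\le Ce^{-cm(h^\ell+s_x^\ell)}$ for $h\ge0$;*

(ii) *$0\le\nabla_xV_j(\eta)\le CH_x^\ell$ for admissible $\eta$, and admissible sets which agree on $C_x$ give the same value;*

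(iii) *$|\nabla_zV_j(\eta)-\nabla_{z-su_z}V_j(\eta)|\le CsH_z^{\ell-1}$ for admissible $\eta$, $z\in\partial K$, and $0\le s\le m^{-\alpha}$.*

*Consequently, for any intensity $\lambda\in[m,2m]$,*
$$|\Psi(x)-\Psi(z_x)|\le Cm^\alpha s_x,\tag{B.1}$$
$$|\Lambda(x,y)|\le Ce^{-cm(s_x^\ell+s_y^\ell+|x-y|^{d+1})},\qquad|\Lambda(x,y)-\Lambda(z_x,z_y)|\le Cm^\alpha(s_x+s_y).\tag{B.2}$$

*Proof.* If $x\in[\eta_*]$, put $H_x=0$ and $C_x=\emptyset$. Otherwise, consider the heights $h=2^i\max(s_x,m^{-\alpha})\le h_0$, $i\ge2$. Let $H_x$ be the least of them for which $\eta_*$ meets every test set of $C(z_x,h)$, or $\operatorname{diam}K$ if there is none. Put $C_x=C(z_x,H_x)$.

If $h\le8\max(s_x,m^{-\alpha})$ or $4s_x>h_0$, then (i) follows from the bound on $\mathrm P(x\notin[\eta_*])$. Otherwise, apply Lemma B.1(ii) at the largest candidate height not exceeding $h$.

For (ii) and (iii), we may assume $0<H_x\le h_0$, since the other cases are immediate from (A.1). Let $N$ be the set of unit vectors $u$ with $\langle x,u\rangle>h_{[\eta]}(u)$. For $u\in N$, the open half-space $\{\langle\cdot,u\rangle>h_{[\eta]}(u)\}$ contains $x$ but no test set. By Lemma B.1(i),
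$$K\cap\{\langle\cdot,u\rangle\ge h_{[\eta]}(u)\}\subset C_x.$$
So $N$, and the faces of $[\eta]$ with normals in $N$, are determined by $\eta\cap C_x$. By (A.1), so is $\nabla_xV_j(\eta)$.

The same inclusion shows that the integrand in (A.1) is at most $CH_x$, and that $|u-u_{z_x}|\le C\sqrt{H_x}$ on $N$. The part of $\partial([\eta]+\mathbb B)$ with normals in $N$ therefore lies in a ball of radius $C\sqrt{H_x}$. Hence
$$\Sigma_{j-1}([\eta],N)\le\Sigma_{d-1}([\eta]+\mathbb B,N)\le CH_x^{\ell-1},$$
which proves (ii). For $z\in\partial K$ we have $H_z\ge4m^{-\alpha}$ almost surely. The argument then applies to both $z$ and $z-su_z$ with the cap $C_z$, and the two integrands differ by at most $s$. This proves (iii).

Finally, $\nabla_x\nabla_yV_j(\eta)=\nabla_xV_j(\eta\cup\{y\})-\nabla_xV_j(\eta)$ is symmetric in $x$ and $y$, and vanishes unless $y\in C_x$. Taking expectations gives (B.1) and (B.2). At depths exceeding $m^{-\alpha}$, the difference bounds follow from the boundedness of $\Psi$ and $\Lambda$. □

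**Lemma B.3.** *Let $g(z)=\min(h_0,\inf\{s\ge0:z-su_z\in K_n\})$ and $\hat g=n^\alpha g/k$. Each moment of $\hat g(z)$ is bounded uniformly in $n$ and $z$. With probability $1-O(e^{-cn})$,*
$$D_n=\{z-su_z:z\in\partial K,\ 0\le s<g(z)\}.$$
*Let $w_n$ be deterministic functions on $\partial K$ with $\int|w_n|\le C$ and $\sup|w_n|=o(n^{1-\alpha})$. Then, for $p=1,2$,*
$$\int_{\partial K}w_n\,(\hat g^p-\mathrm E\xi^p)\,dz\to0\quad\text{in }L^2.$$

*Proof.* The moment bounds follow from Lemma B.1(ii). The set $\{x:s_x\ge h_0\}$ lies in a fixed polytope in the interior of $K$. Applying Lemma B.1(ii) to the vertices of this polytope gives the description of $D_n$.

Take sequences $z,z'\in\partial K$ with $n^{\alpha/2}|z-z'|\to\infty$. Use the coordinates at $(z,k(z)n^{-\alpha})$ and $(z',k(z')n^{-\alpha})$. For fixed $R$, the two caps $\{t\le R\}$ are eventually disjoint. The samples in them converge jointly, in total variation, to independent unit-rate Poisson processes on $\mathcal P\cap\{t\le R\}$.

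With probability at least $1-Ce^{-cR^\ell}$, we have $\hat g(z)<R/4$ and $S_n$ meets every test set of the first cap. By Lemma B.1(i), $\hat g(z)$ can then be computed from the points in that cap. The same holds at $z'$. Letting $R\to\infty$ shows that $(\hat g(z),\hat g(z'))$ converges in distribution to two independent copies of $\xi$.

It follows that $\mathrm E[(\hat g(z)^p-\mathrm E\xi^p)(\hat g(z')^p-\mathrm E\xi^p)]$, which is bounded, tends to zero uniformly on $|z-z'|\ge r_nn^{-\alpha/2}$, for any $r_n\to\infty$. The remaining pairs have $|w_n|\otimes|w_n|$-mass at most $Cr_n^{d-1}n^{\alpha-1}\sup|w_n|$. This tends to zero if $r_n$ grows slowly enough. □

**Lemma B.4.** *As $\lambda\to\infty$, the following hold uniformly in $z\in\partial K$.*

(i) *$\Psi(z)\to\rho_j(z)$.*

(ii) *If $j=d$, then $\Psi(z)=1-\mu\chi(z)\lambda^{-\alpha}+o(\lambda^{-\alpha})$, where $\chi$ is continuous and $\int_{\partial K}f\chi\,dz=\Omega'[f]$ for all smooth $f$.*

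(iii) *If $j=d$, $s\ge0$, and $\lambda^\alpha s\to0$, then $\partial_s\Psi(z-su_z)\sim-\beta\lambda^\alpha/k(z)$.*

*Proof.* *Step 1: An integral formula.* Let $\nu(u,h)$ be the volume of the cap with normal $u$ and height $h$. Let $M(u,h)$ be the integral, over $j$ points in its base, of the squared $(j-1)$-volume of their simplex. Put $p_x(u)=h_K(u)-\langle x,u\rangle$. We claim that
$$\Psi(x)=c_{d,j}\lambda^{j+1}\int_{\mathbb S^{d-1}}\int_0^\infty(h-p_x(u))_+\,e^{-\lambda\nu(u,h)}M(u,h)\,dh\,du.\tag{B.3}$$
For $j=d$, apply the Mecke formula to the sum over facets in (A.1), and then the affine Blaschke–Petkantschin formula (Schneider and Weil (2008, Theorem 7.2.7)). For $j<d$, do the same in the projection onto each $j$-dimensional subspace $U$. Given $u$, the average over $U\ni u$ of the squared volume of the projected simplex is a constant multiple of its squared volume. This gives (B.3).

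*Step 2: Existence of an expansion.* Near the point with normal $u$, write $\partial K$ as the graph of $q_u$ over the tangent plane. The function $q_u(ry)/r^2$ is smooth in $(u,r,y)$, and at $r=0$ it is a positive definite quadratic form. By the implicit function theorem, its unit sublevel set has a radial function which is smooth up to $r=0$. Hence, for $0\le r\le r_0$,
$$\nu(u,r^2)=r^{d+1}\tilde\nu(u,r),\qquad M(u,r^2)=r^{(d+1)j-2}\tilde M(u,r),$$
with $\tilde\nu$ and $\tilde M$ smooth and positive. The same reasoning applies to $p_z(\exp_{u_z}(ry))/r^2$, since $p_z$ has a nondegenerate minimum $0$ at $u_z$.

Substituting $h=r^2$ and $u=\exp_{u_z}(ry)$ in (B.3), and integrating over $y$, we obtain
$$\Psi(z)=\lambda^{j+1}\int_0^{r_0}r^{(d+1)(j+1)-1}J_z(r,\lambda r^{d+1})\,dr+O(e^{-c\lambda}).$$
Here $J_z(r,a)$ is smooth, and $|\partial_r^iJ_z(r,a)|\le Ce^{-ca}$ for $i\le3$. Taylor's formula in the first argument gives
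$$\Psi(z)=a_0(z)+a_1(z)\lambda^{-\alpha/2}+a_2(z)\lambda^{-\alpha}+O(\lambda^{-3\alpha/2}).$$
This holds uniformly in $z$ and over the bodies $K^t$ with $t$ small, and the coefficients are continuous in $z$ and $t$.

*Step 3: The coefficients.* By (A.4), with $\rho_j$ and $\Psi$ computed for $K^t$,
$$\frac d{dt}e_\lambda(K^t)=\int_{\partial K^t}f\,(\rho_j-\Psi)\,dz.\tag{B.4}$$
On the other hand, averaging (2.1) over a Poisson sample size gives $e_\lambda(K^t)\sim\mu_j\Omega_j(K^t)\lambda^{-\alpha}$. Integrate (B.4) from $0$ to $t$, compare powers of $\lambda$, and differentiate at $t=0$. Since $f$ is arbitrary, we find $a_0=\rho_j$ and $a_1=0$. For $j=d$, we also find $\int fa_2\,dz=-\mu\Omega'[f]$. This proves (i) and (ii).

*Step 4: The normal derivative.* Differentiating (B.3) in $s$ replaces $(h-p_x(u))_+$ by
$$-\langle u,u_z\rangle\,\mathbf 1\{h>p_z(u)+s\langle u,u_z\rangle\}.$$
Rescale $h$ by $\lambda^{-\alpha}$ and $u-u_z$ by $\lambda^{-\alpha/2}$. By dominated convergence, to leading order we may put $s=0$, $\langle u,u_z\rangle=1$, and $\nu=\omega(h/k(z))^\ell$, and take $M$ proportional to $h^{d\ell-1}$.

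The set $\{p_z<h\}$ has measure asymptotic to $c(z)h^{\ell-1}$, so $\int(h-p_z)_+du\sim\alpha c(z)h^\ell$. Therefore
$$\frac{-\partial_s\Psi(z-su_z)}{\Psi(z)}\sim\frac{\int_0^\infty h^{(d+1)\ell-2}e^{-\lambda\omega(h/k)^\ell}dh}{\alpha\int_0^\infty h^{(d+1)\ell-1}e^{-\lambda\omega(h/k)^\ell}dh}=\frac{\beta\lambda^\alpha}{k(z)}.$$
Since $\Psi(z)\to1$, this proves (iii). □
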